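\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dm}{\,\mathrm{d}\mu}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{The quantum capacity of additive noise channels\\ with weak bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum capacity, without energy constraint, of every bosonic additive noise channel whose noise has a probability density with support of diameter at most $1/\sqrt2$, the standard deviation of a vacuum quadrature. The capacity equals the hashing bound, which is minus the differential entropy of the noise. The number of modes and the shape of the density are arbitrary. For noise with finite energy and entropy, we give a sufficient condition and a necessary condition for the hashing bound to be the capacity. Both compare the overlap of the density with its translates to its Fourier transform. For every log-concave density, they decide whether the hashing bound becomes optimal when the noise is scaled down. For the density proportional to $\exp(-\sum_j|\xi_j/\sigma|^p)$, it is optimal for all small $\sigma$ if $1\le p\le2$, and for no $\sigma$ if $2<p<\infty$. We also obtain the quantum capacity of every Pauli channel in dimension $d\ge8\pi r^2$ whose errors $X^aZ^b$ satisfy $a,b\in\{0,\dots,r-1\}$.
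\end{abstract}

\section{Introduction}

An additive noise channel shifts its input by a random vector. For an $n$-mode bosonic system the shift is a displacement in phase space, and the channel is Werner's convolution \cite{Werner} of the input state with the probability density $f$ of the noise:
\begin{equation}\label{eq:channel}
\cE_f(\rho)=f\star\rho=\int_{\R^{2n}}f(\xi)\,D(\xi)\rho D(\xi)^\dagger\dm(\xi)\ ,\qquad \mathrm{d}\mu(\xi)=\frac{\mathrm{d}^{2n}\xi}{(2\pi)^n}\ .
\end{equation}
When $f$ is not Gaussian, entropy power inequalities are among the few tools that bound the capacities of this channel \cite{HKV,HK}. De Palma and Huber \cite{DPH} proved the version with a quantum memory. If $A$ is the input, $C$ is the output, and the noise is independent of $A$ and of the memory $M$, then
\begin{equation}\label{eq:cepi}
\exp\frac{S(C|M)}{n}\ge\exp\frac{S(A|M)}{n}+\exp\frac{S(f)}{n}\ ,
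\end{equation}
where $S(f)=-\int f\log f\dm$. They deduced an upper bound on the entanglement-assisted classical capacity.

Inequality \eqref{eq:cepi} implies $S(C|M)\ge S(f)$ for every noise. The quantum capacity $Q(\cE_f)$ is governed by the other conditional entropy, $S(M|C)$, whose negative is the coherent information \cite{Lloyd,Devetak}. Thermal inputs of high temperature achieve the \emph{hashing bound}
\begin{equation}\label{eq:hashing}
Q(\cE_f)\ge-S(f)\ .
\end{equation}
For Gaussian noise this is the rate of Holevo and Werner \cite{HW}, which is the usual benchmark for Gottesman--Kitaev--Preskill codes \cite{GKP,HP}. Equality holds in \eqref{eq:hashing} if
\begin{equation}\label{eq:mirror}
S(M|C)\ge S(f)
\end{equation}
holds for $f$ and for all its tensor powers. This is a harder question than the bound on $S(C|M)$, because codes can take advantage of different errors acting in the same way \cite{DSS}.

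Questions of this kind have recently been answered in two settings. In finite dimension, channels with low enough noise have a single-letter quantum capacity \cite{MaoFang,Bhalerao}. For bosonic Gaussian channels with low noise, thermal inputs are optimal \cite{Mele,Pirandola,Zhuang}. In particular, \eqref{eq:hashing} is an equality for one-mode Gaussian noise with variance at most $(\sqrt7-1)/12$ \cite{Pirandola}. These results do not cover \eqref{eq:channel} for non-Gaussian $f$. Such a channel is infinite-dimensional, and a squeezed input distinguishes it almost perfectly from the identity however weak the noise is.

\subsection{Our contribution}

Our main result, Theorem \ref{thm:main}, states that for any number of modes and any density $f$,
\begin{equation}
\operatorname{diam}(\operatorname{supp}f)\le\frac1{\sqrt2}\qquad\Longrightarrow\qquad Q(\cE_f)=-S(f)\ .
\end{equation}
Here $Q$ is the capacity without energy constraint, and the vacuum quadratures have variance $1/2$. The density need not be smooth or symmetric, and it may correlate the modes. The constant $1/\sqrt2$ cannot be replaced by $1.56$.

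Small variance alone would not suffice. What matters is how the \emph{overlap}
\begin{equation}\label{eq:overlap}
B_f(k)=\int\sqrt{f(\xi)f(\xi+k)}\dm(\xi)
\end{equation}
compares with the symplectic Fourier transform $\hat f$. For noise with finite energy and entropy, Theorem \ref{thm:necessary} shows that $Q(\cE_f)=-S(f)$ is possible only if
\begin{equation}\label{eq:nec}
B_f(k)\le|\hat f(k)|^2\qquad\text{for all }k\ .
\end{equation}
Theorem \ref{thm:sufficient} shows that \eqref{eq:nec} becomes sufficient when its right-hand side is multiplied by a suitable damping factor.

For log-concave densities the two conditions match in the limit of weak noise (Theorem \ref{thm:logconcave}). Either the hashing bound is the capacity for all small rescalings of the density, or it is the capacity for none. Laplace noise belongs to the first class. The noise with density proportional to $\exp(-\sum_j\xi_j^4)$ belongs to the second, although its tails are lighter than Gaussian. Theorem \ref{thm:main} also determines the capacity of qudit Pauli channels whose errors are shifts that are small compared with the square root of the dimension, with arbitrary error probabilities (Corollary \ref{cor:pauli}).

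We derive \eqref{eq:mirror} from a Young-type inequality for Schatten norms of order $1<\alpha<2$. That inequality follows by complex interpolation from a quadratic inequality, which in turn follows from a classical inequality for harmonic means. The reduction to a quadratic inequality is due to \cite{Bhalerao,Mele,Pirandola}. We follow Pirandola \cite{Pirandola} in interpolating on purifications, in comparing smoothed heterodyne densities, and in the choice of the test function. His estimates use the Gaussian dilation of the channel. We replace them by two ingredients that apply to general noise: the expression of the quadratic form through $B_f$, and a two-point inequality that depends only on the difference between two samples of the noise. For the necessary condition we perturb a thermal input in a way that the environment detects better than the receiver. A perturbation with this property was used for thermal attenuators in \cite{Zhuang}.

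Section \ref{sec:prelim} fixes the notation and proves \eqref{eq:hashing}. Sections \ref{sec:harmonic}, \ref{sec:quadratic} and \ref{sec:young} contain the classical, the quadratic and the Young-type inequality. The capacity is computed in Section \ref{sec:capacity}, and the necessary condition is proved in Section \ref{sec:optimality}. Section \ref{sec:apps} treats log-concave noise and Pauli channels.

\section{Preliminaries}\label{sec:prelim}

We use the conventions of \cite{DPH}, with natural logarithms. The quadratures $R=(Q_1,P_1,\dots,Q_n,P_n)$ satisfy $[R_j,R_l]=i\Delta_{jl}$, where $\Delta$ is the standard symplectic matrix. The displacement operators are $D(\xi)=\exp(i\xi\cdot\Delta^{-1}R)$. The product $D(\xi)D(\eta)$ equals $D(\xi+\eta)$ up to a phase, and
\begin{equation}\label{eq:weyl}
D(\xi)^\dagger D(k)D(\xi)=e^{ik\cdot\Delta^{-1}\xi}D(k)\ .
\end{equation}
Densities, convolutions and $L^p$ norms of functions refer to the measure $\mu$. For operators, $\|\cdot\|_p$ is the Schatten norm. We use the notation \eqref{eq:channel} for any integrable $w\ge0$ in place of $f$, and also for operators on $AM$, with the displacements acting on $A$. For a vector $\varphi$ we abbreviate $w\star\proj\varphi$ to $w\star\varphi$.

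A density has \emph{finite energy} if $\int|\xi|^2f\dm<\infty$. In that case $S(f)\in[-\infty,\infty)$. The centered Gaussian density with variance $t$ in each coordinate is denoted by $\gamma_t$.

For an integrable function $w$ and a trace class operator $\omega$ we set
\begin{equation}
\hat w(k)=\int w(\xi)\,e^{ik\cdot\Delta^{-1}\xi}\dm(\xi)\ ,\qquad\chi_\omega(k)=\tr[\omega D(k)]\ .
\end{equation}
Both transforms preserve the $2$-norm \cite{Werner}. Given a state $\tau$, the generalized Husimi function of $\omega\ge0$ is $q_\omega(x)=\tr[\omega D(x)\tau D(x)^\dagger]$. It is bounded and satisfies \cite{Werner}
\begin{equation}\label{eq:husimi}
\int q_\omega\dm=\tr\omega\ ,\qquad\hat q_\omega=\chi_\omega\overline{\chi_\tau}\ ,\qquad\|q_\omega\|_2\le\|\omega\|_2\ .
\end{equation}

The channel $\cE_f$ has the dilation
\begin{equation}\label{eq:dilation}
(V\varphi)(\xi)=\sqrt{f(\xi)}\,D(\xi)\varphi\ ,
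\end{equation}
whose environment $E$ has the Hilbert space $L^2(\mu)$. If $f$ and $\rho$ have finite energy and $\psi$ purifies $\rho$, the coherent information is
\begin{equation}
I_c(\rho,f)=S(f\star\rho)-S(f\star\psi)=S(C)-S(E)\ ,
\end{equation}
and both entropies are finite.

\begin{definition}[Quantum capacity]
$Q(\cE_f)$ is the supremum of the rates at which maximally entangled states can be generated through $\cE_f^{\otimes\ell}=\cE_{f^{\otimes\ell}}$ by encoding and decoding, with fidelity tending to one as $\ell\to\infty$. The input energy is not constrained.
\end{definition}

For finite-dimensional $M$, the conditional entropy $S(M|C)=S(M)-I(M:C)$ is defined for all states. It is concave, and it is uniformly continuous in trace norm with a modulus that depends only on $\dim M$ \cite{Kuznetsova,Winter}. For $f$ with finite energy, the coding theorem and its converse \cite{Lloyd,Devetak,WildeQi} give
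\begin{equation}\label{eq:lsd}
\sup_\ell\frac1\ell\sup_\rho I_c(\rho,f^{\otimes\ell})\ \le\ Q(\cE_f)\ \le\ \sup_\ell\frac1\ell\sup_{\rho_{A^\ell M}}\big(-S(M|C^\ell)\big)\ .
\end{equation}
On the left $\rho$ has finite energy, and on the right $M$ has finite dimension.

Let $\omega_N$ be the thermal state with $N>0$ photons per mode, and let $\psi_N$ be its purification by $n$ two-mode squeezed vacua. In the state $\psi_N$, the commuting observables $Q_j^A-Q_j^M$ and $P_j^A+P_j^M$ are independent centered Gaussians with variance $\epsilon_N=(\sqrt{N+1}-\sqrt N)^2$. Moreover,
\begin{equation}\label{eq:thermal}
\chi_{\omega_N}(\xi)=e^{-(N+\frac12)|\xi|^2/2}\ ,\qquad\big\|[D(\xi),\sqrt{\omega_N}]\big\|_2^2=2-2e^{-\epsilon_N|\xi|^2/2}\ .
\end{equation}

\begin{lemma}[Hashing bound]\label{lem:hashing}
If $f$ has finite energy, then
\begin{equation}
\liminf_{N\to\infty}I_c(\omega_N,f)\ge-S(f)\ .
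\end{equation}
In particular, $Q(\cE_f)\ge-S(f)$.
\end{lemma}

\begin{proof}
Let $t=\frac1{2n}\int|\xi|^2f\dm$. The state $\gamma_t\star\psi_N$ is Gaussian and faithful, so its logarithm is quadratic in the quadratures. By phase symmetry, the expectation of this logarithm in $D(\xi)\psi_N$ is an affine function of $|\xi|^2$. It therefore has the same average under $f$ and under $\gamma_t$, which gives
\begin{equation}
S(f\star\psi_N)=S(\gamma_t\star\psi_N)-D(f\star\psi_N\|\gamma_t\star\psi_N)\ .
\end{equation}
Concavity gives $S(f\star\omega_N)\ge S(\omega_N)$. We apply data processing to the measurement of the commuting observables above and obtain
\begin{equation}
I_c(\omega_N,f)\ge D(f\star\gamma_{\epsilon_N}\|\gamma_{t+\epsilon_N})-\big[S(\gamma_t\star\psi_N)-S(\omega_N)\big]\ .
\end{equation}
The bracket tends to $n\log(et)$, as computed in the proof of \cite[Theorem 6]{DPH}. By lower semicontinuity, the lower limit of the first term is at least $D(f\|\gamma_t)=n\log(et)-S(f)$.
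\end{proof}

\section{A harmonic mean inequality}\label{sec:harmonic}

This section is purely classical. A \emph{test function} is a measurable function $h$ with $0<\inf h\le\sup h<\infty$.

\begin{definition}[Admissible smoothing]
A density $g$ is admissible for a density $f$ if, for independent $\xi\sim f$ and $\eta\sim g$ and every test function $h$,
\begin{equation}\label{eq:adm}
\E\,h(\xi+\eta)\le\left(\E\,\frac1{\beta(\xi)}\right)^{-1},\qquad\text{where}\quad\beta(x)=\sqrt{\E\,h(x+\eta)^2}\ .
\end{equation}
\end{definition}

The next lemma shows that this holds when $g$ is wide enough compared with $f$.

\begin{lemma}[Criteria for admissibility]\label{lem:adm}
Let $g$ be an even, strictly positive density, and let
\begin{equation}
c(x)=\int\frac{g(z-x)^2}{g(z)}\dm(z)-1\ .
\end{equation}
Let $\xi,\xi'$ be independent with density $f$. Then $g$ is admissible for $f$ in each of the following cases:
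\begin{enumerate}
\item[(i)] $c(\xi-\xi')\le1$ almost surely;
\item[(ii)] $\E\big[c(\xi-\xi')\,(1+c(\xi-\xi'))\big]\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_x=\E\,h(x+\eta)$ and $\beta_x=\beta(x)$, and define the symmetric function
\begin{equation}
\Lambda(x,y)=\frac{m_x}{\beta_y}+\frac{m_y}{\beta_x}-2\ .
\end{equation}
Inequality \eqref{eq:adm} is equivalent to $\E\,\Lambda(\xi,\xi')\le0$. Fix $x,y$ with $\delta=m_x-m_y\ge0$ and $c=c(x-y)=c(y-x)<\infty$. We have
\begin{equation}
\delta=\int\big(h(z)-m_y\big)\big(g(z-x)-g(z-y)\big)\dm(z)\ ,
\end{equation}
and the same identity holds with $m_x$ in place of $m_y$. The Cauchy--Schwarz inequality gives the Hammersley--Chapman--Robbins bounds
\begin{equation}\label{eq:hcr}
\delta^2\le c\,(\beta_y^2-m_y^2)\ ,\qquad\delta^2\le c\,(\beta_x^2-m_x^2)\ .
\end{equation}

\textbf{Case (i).} We show that $c\le1$ implies $\Lambda(x,y)\le0$. This is clear if $\delta=0$. Otherwise define $0<v<u<\pi/2$ by $\cot u=m_y/\delta$ and $\cot v=m_x/\delta$. By \eqref{eq:hcr},
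\begin{equation}
\frac{m_x}{\beta_y}\le\frac{m_y+\delta}{\sqrt{m_y^2+\delta^2}}=\cos u+\sin u\ ,\qquad
\frac{m_y}{\beta_x}\le\frac{m_x-\delta}{\sqrt{m_x^2+\delta^2}}=\cos v-\sin v\ .
\end{equation}
The relation $\cot v-\cot u=1$ reads $\sin(u-v)=\sin u\sin v$. Hence
\begin{equation}
\sin u-\sin v\le\sin(u-v)\le\frac{\sin^2u+\sin^2v}2\le(1-\cos u)+(1-\cos v)\ ,
\end{equation}
which proves $\Lambda(x,y)\le0$.

\textbf{Case (ii).} Define $\vartheta_x\in[0,\pi/2)$ by $\cos\vartheta_x=m_x/\beta_x$, and let $b_x=2\sin(\vartheta_x/2)$. Then
\begin{equation}
\Lambda(x,y)=-\frac{b_x^2+b_y^2}2+\frac\delta{\beta_y}\left(1-\frac{\beta_y}{\beta_x}\right).
\end{equation}
By \eqref{eq:hcr} we have $\delta/\beta_y\le\sqrt c\,\sin\vartheta_y\le\sqrt c\,b_y$. Using also $\beta_y\ge m_y=m_x-\delta$, we get
\begin{equation}
1-\frac{\beta_y}{\beta_x}\le1-\cos\vartheta_x+\sqrt c\,\sin\vartheta_x
=b_x\left(\sin\frac{\vartheta_x}2+\sqrt c\,\cos\frac{\vartheta_x}2\right)\le b_x\sqrt{1+c}\ .
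\end{equation}
Therefore $\Lambda(x,y)\le-(b_x^2+b_y^2)/2+\sqrt{c(1+c)}\,b_xb_y$. This bound is symmetric, so it also holds when $m_x<m_y$. By the Cauchy--Schwarz inequality and (ii), the expectation of its last term is at most $\E\,b_\xi^2$. Thus $\E\,\Lambda(\xi,\xi')\le0$.
\end{proof}

\begin{lemma}[Tensorization]\label{lem:tensor}
If $g_i$ is admissible for $f_i$ for $i=1,2$, then $g_1\otimes g_2$ is admissible for $f_1\otimes f_2$.
\end{lemma}

\begin{proof}
Let $h$ be a test function of two variables, with $\beta$ as in \eqref{eq:adm}. Define
\begin{equation}
b(z,x_2)=\sqrt{\E\,h(z,x_2+\eta_2)^2}\ ,\qquad H(z)=\big(\E\,b(z,\xi_2)^{-1}\big)^{-1}\ .
\end{equation}
We apply admissibility to $h(z,\cdot)$ and then to the test function $H$:
\begin{equation}\label{eq:tens}
\E\,h(\xi+\eta)\le\E\,H(\xi_1+\eta_1)\le\Big(\E_{\xi_1}\big(\E_{\eta_1}H(\xi_1+\eta_1)^2\big)^{-1/2}\Big)^{-1}\ .
\end{equation}
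Fix $x_1$, and put $W=\E\,\beta(x_1,\xi_2)^{-1}$ and $w(x_2)=\beta(x_1,x_2)^{-1}/W$. Since $\E\,w(\xi_2)=1$, the Cauchy--Schwarz inequality gives $H(z)\le\E[w(\xi_2)^2\,b(z,\xi_2)]$ for all $z$. By Minkowski's inequality,
\begin{equation}
\big(\E\,H(x_1+\eta_1)^2\big)^{1/2}\le\E\big[w(\xi_2)^2\,\beta(x_1,\xi_2)\big]=\frac1W\ .
\end{equation}
Inserting this in \eqref{eq:tens} proves the claim.
\end{proof}

\section{The quadratic inequality}\label{sec:quadratic}

\begin{definition}[Overlap condition]
A density $f$ satisfies the overlap condition if there are a density $g$ admissible for $f$ and a state $\tau$ such that
\begin{equation}\label{eq:cond}
B_f(k)\le|\hat f(k)|^2\,|\hat g(k)|^2\,|\chi_\tau(k)|^2\qquad\text{for all }k\in\R^{2n}\ .
\end{equation}
\end{definition}

Both sides of \eqref{eq:cond} are multiplicative. By Lemma \ref{lem:tensor}, the overlap condition is therefore preserved by tensor products. It also implies
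\begin{equation}\label{eq:sqrt}
\left(\int\sqrt f\dm\right)^2=\int B_f\dm\le\|\chi_\tau\|_2^2\le1\ .
\end{equation}

\begin{proposition}[Quadratic inequality]\label{prop:quad}
Let $f$ satisfy the overlap condition. Let $\psi$ be a unit vector of $AM$ with marginal $\rho_A$, and let $X$ be a bounded operator on $A$. Define
\begin{equation}
\varphi=\int f(\xi)\,D(\xi)^\dagger XD(\xi)\psi\dm(\xi)\ ,\qquad\omega=X(f\star\rho_A)X^\dagger\ .
\end{equation}
Then
\begin{equation}\label{eq:quad}
\|\varphi\|^2\le\tr\omega\qquad\text{and}\qquad\big\|\sqrt f\star\varphi\big\|_2\le\|\omega\|_2\ .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi\sim f$ and $v_\xi=XD(\xi)\psi$. Then $\varphi=\E\,D(\xi)^\dagger v_\xi$ and $\omega=\E\,\tr_M\proj{v_\xi}$. The first inequality follows from the convexity of the squared norm.

Take $g$ and $\tau$ from the overlap condition. For a vector $v$ of $AM$, let $q_v(x)=\|\sqrt\tau D(x)^\dagger v\|^2$ be the generalized Husimi function of its marginal. Then $q_\omega=\E\,q_{v_\xi}$, and the triangle inequality gives
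\begin{equation}
\sqrt{q_\varphi(x)}\le\E\sqrt{q_{v_\xi}(x+\xi)}\ .
\end{equation}
Let $h$ be a test function, with $\beta$ as in \eqref{eq:adm}. By the Cauchy--Schwarz inequality,
\begin{equation}
q_\varphi(x)\le\E\left[\frac1{\beta(x+\xi)}\right]\E\big[\beta(x+\xi)\,q_{v_\xi}(x+\xi)\big]\ .
\end{equation}
We multiply by $\E\,h(x+\xi+\eta)$, apply \eqref{eq:adm} to $h(x+\cdot)$, and integrate over $x$. With $h_0=g\star f\star q_\varphi$, the result is
\begin{equation}\label{eq:dual}
\int h\,h_0\dm\le\int\beta\,q_\omega\dm\ .
\end{equation}
The function $h_0$ is nonnegative, bounded and integrable, so we may choose $h=h_0+\epsilon$. Then $\beta\le\beta_0+\epsilon$, where $\beta_0(x)^2=\E\,h_0(x+\eta)^2$ and $\|\beta_0\|_2=\|h_0\|_2$. Letting $\epsilon\to0$ in \eqref{eq:dual} gives $\|h_0\|_2^2\le\|h_0\|_2\|q_\omega\|_2$. By \eqref{eq:husimi}, it follows that $\|h_0\|_2\le\|\omega\|_2$.

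Finally,
\begin{align}
\big\|\sqrt f\star\varphi\big\|_2^2&=\iint\sqrt{f(x)f(y)}\;\big|\langle\varphi|D(y-x)|\varphi\rangle\big|^2\dm(x)\dm(y)\nonumber\\
&=\int B_f(k)\,\big|\langle\varphi|D(k)|\varphi\rangle\big|^2\dm(k)\nonumber\\
&\le\int\big|\hat f\,\hat g\,\hat q_\varphi\big|^2\dm=\|h_0\|_2^2\ ,
\end{align}
where we used \eqref{eq:cond}, \eqref{eq:husimi} and Plancherel's theorem.
\end{proof}

\section{A Young-type inequality}\label{sec:young}

We use the three lines theorem for Schatten norms \cite[Section III.13]{GK} in the following form. Let $z\mapsto K_z$ be a bounded continuous map from the strip $0\le\operatorname{Re}z\le1$ to the Hilbert--Schmidt operators, analytic in the interior. If $0<\theta<1$ and $\frac1p=\frac{1-\theta}2+\frac\theta4$, then
\begin{equation}\label{eq:lines}
\|K_\theta\|_p\le\Big(\sup_{y\in\R}\|K_{iy}\|_2\Big)^{1-\theta}\Big(\sup_{y\in\R}\|K_{1+iy}\|_4\Big)^\theta\ .
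\end{equation}

\begin{theorem}[Young-type inequality]\label{thm:young}
Let $f$ satisfy the overlap condition, and let $\psi$ be a unit vector of $AM$ with marginal $\rho_A$. Then, for $1<\alpha<2$,
\begin{equation}\label{eq:young}
\big\|f^{1/\alpha}\star\psi\big\|_\alpha\le\|f\star\rho_A\|_\alpha\ .
\end{equation}
\end{theorem}

\begin{proof}
For $w\in L^2(\mu)$ and a vector $\varphi$ of $AM$, define an operator from $L^2(\mu)$ to the Hilbert space of $AM$ by
\begin{equation}
K(w,\varphi)\,u=\int w(\xi)\,u(\xi)\,D(\xi)\varphi\dm(\xi)\ .
\end{equation}
It is bilinear in $(w,\varphi)$, and
\begin{equation}\label{eq:K}
K(w,\varphi)K(w,\varphi)^\dagger=|w|^2\star\varphi\ ,\qquad\|K(w,\varphi)\|_2=\|w\|_2\,\|\varphi\|\ .
\end{equation}
Write $f\star\rho_A=\sum_ir_i\proj{c_i}$ with orthonormal $c_i$ and $r_i>0$. Set $Z=\sum_ir_i^\alpha$ and $\theta=2-2/\alpha$, so that $p=2\alpha$ in \eqref{eq:lines}. Fix a cutoff $j$ and define
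\begin{equation}
w_z=f^{\frac12-\frac z4}\ ,\qquad X_z=\sum_{i\le j}r_i^{\alpha(\theta-z)/4}\proj{c_i}\ ,
\end{equation}
with $w_z=0$ where $f=0$. Let $\varphi_z$ and $\omega_z$ be the vector and the operator that Proposition \ref{prop:quad} associates with $X_z$. Thus
\begin{equation}
\omega_z=\sum_{i\le j}r_i^{\alpha(1-\operatorname{Re}z/2)}\proj{c_i}\ .
\end{equation}
On the strip we have $|w_z|^2\le f+\sqrt f$, which is integrable by \eqref{eq:sqrt}. Hence $K_z=K(w_z,\varphi_z)$ satisfies the hypotheses of the three lines theorem. By \eqref{eq:quad} and \eqref{eq:K},
\begin{equation}
\|K_{iy}\|_2^2\le\tr\omega_{iy}\le Z\ ,\qquad\|K_{1+iy}\|_4^4\le\|\omega_{1+iy}\|_2^2\le Z\ .
\end{equation}
Therefore $\|K_\theta\|_{2\alpha}^{2\alpha}\le Z$.

The first inequality of \eqref{eq:quad}, applied to $1-X_\theta$, gives $\|\psi-\varphi_\theta\|^2\le\sum_{i>j}r_i$. So $K_\theta$ tends to $K(w_\theta,\psi)$ in Hilbert--Schmidt norm, and hence in $2\alpha$-norm, as $j\to\infty$. Since $|w_\theta|^2=f^{1/\alpha}$, we obtain $\tr(f^{1/\alpha}\star\psi)^\alpha\le Z$.
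\end{proof}

\section{Quantum capacity}\label{sec:capacity}

\begin{theorem}[Sufficient condition]\label{thm:sufficient}
Let $f$ have finite energy and satisfy the overlap condition. For every state $\rho_{AM}$ with finite-dimensional $M$, the output $\rho_{CM}=f\star\rho_{AM}$ satisfies
\begin{equation}\label{eq:entropy}
S(M|C)\ge S(f)\ .
\end{equation}
Moreover, $Q(\cE_f)=-S(f)$.
\end{theorem}

\begin{proof}
If $S(f)=-\infty$, then \eqref{eq:entropy} is trivial and the capacity is infinite by Lemma \ref{lem:hashing}. We can thus assume that $f\log f$ is integrable. By concavity and continuity of $S(M|C)$, it is enough to prove \eqref{eq:entropy} for a pure input $\psi$ with finite energy. Then $S(C)$ and $S(CM)$ are finite.

Write $f\star\psi=\sum_i\lambda_i\proj{e_i}$ with orthonormal $e_i$ and $\lambda_i>0$. The functions
\begin{equation}
p_i(\xi)=\frac{f(\xi)}{\lambda_i}\,\big|\langle e_i|D(\xi)|\psi\rangle\big|^2
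\end{equation}
are probability densities, and $\sum_i\lambda_ip_i=f$ almost everywhere. The numbers $l_i=\int p_i\log f\dm$ therefore satisfy $\sum_i\lambda_il_i=-S(f)$, with absolute convergence. We bound the trace by the diagonal entries in the vectors $e_i$ and apply Jensen's inequality twice:
\begin{align}
\tr\big(f^{1/\alpha}\star\psi\big)^\alpha&\ge\sum_i\left(\lambda_i\int p_i\,f^{\frac1\alpha-1}\dm\right)^\alpha\nonumber\\
&\ge\sum_i\lambda_i\,e^{(\alpha-1)(\log\lambda_i-l_i)}\ \ge\ e^{(\alpha-1)(S(f)-S(CM))}\ .
\end{align}
Theorem \ref{thm:young} now gives
\begin{equation}
S(f)-S(CM)\le\frac{\log\tr\rho_C^\alpha}{\alpha-1}\ .
\end{equation}
The right-hand side tends to $-S(C)$ as $\alpha\downarrow1$, which proves \eqref{eq:entropy}.

The density $f^{\otimes\ell}$ also satisfies the overlap condition, so $-S(M|C^\ell)\le-\ell S(f)$ for every $\ell$. The formula for the capacity follows from \eqref{eq:lsd} and Lemma \ref{lem:hashing}.
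\end{proof}

For bounded noise, the overlap is controlled by the following estimate. It rests on a classical bound for positive definite functions with compact support \cite{BoasKac}.

\begin{lemma}[Overlap of a bounded noise]\label{lem:overlap}
Let the support of $f$ have diameter at most $\varrho$. Then $B_f(k)=0$ for $|k|>\varrho$, and $B_f(k)\le2^{-|k|^2/\varrho^2}$ for all $k$.
\end{lemma}

\begin{proof}
The first claim is clear, and $B_f(0)=1$. Let $0<|k|\le\varrho$ and $m=\lfloor\varrho/|k|\rfloor\ge1$. For almost every $\xi$, the sequence $u_j=\sqrt{f(\xi+jk)}$ vanishes outside a set of $m+1$ consecutive integers. The adjacency matrix of the path with $m+1$ vertices has norm $2\cos\frac\pi{m+2}$, so
\begin{equation}
\sum_ju_ju_{j+1}\le\cos\frac\pi{m+2}\,\sum_ju_j^2\ .
\end{equation}
Integration over the slab $0\le\xi\cdot k<|k|^2$ gives $B_f(k)\le\cos\frac\pi{m+2}$. This is at most $2^{-1/m^2}$. Indeed, equality holds for $m=1$, and for $m\ge2$ we use $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ together with $\frac{\pi^2}{2(m+2)^2}\ge\frac{\pi^2}{8m^2}>\frac{\log2}{m^2}$. The claim follows from $1/m\ge|k|/\varrho$.
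\end{proof}

\begin{theorem}[Quantum capacity for weak bounded noise]\label{thm:main}
Let $n\ge1$, and let $f$ be a probability density on $\R^{2n}$ whose support has Euclidean diameter at most $1/\sqrt2$. Then \eqref{eq:entropy} holds, and
\begin{equation}
\boxed{\,Q(\cE_f)=-S(f)\ .}
\end{equation}
\end{theorem}

\begin{proof}
We verify the overlap condition with $\tau$ the vacuum and $g=\gamma_t$, where $t=1/(2\log2)$. For this $g$ we have $c(x)=e^{|x|^2/t}-1$, which is at most $1$ when $|x|^2\le1/2$. So $g$ is admissible by Lemma \ref{lem:adm}(i). Moreover,
\begin{equation}
|\hat g(k)|^2\,|\chi_\tau(k)|^2=e^{-(t+\frac12)|k|^2}\ .
\end{equation}
By Lemma \ref{lem:overlap} we only need to consider $|k|^2\le1/2$, where $B_f(k)\le e^{-2\log2\,|k|^2}$.

Let $\xi,\xi'$ be independent with density $f$. The variable $k\cdot\Delta^{-1}\xi$ takes values in an interval of length $|k|/\sqrt2$, so its variance is at most $|k|^2/8\le1/16$. Therefore
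\begin{equation}
|\hat f(k)|^2=\E\cos\big(k\cdot\Delta^{-1}(\xi-\xi')\big)\ge1-\frac{|k|^2}8\ge e^{-\frac2{15}|k|^2}\ ,
\end{equation}
where the last step uses $\log(1-x)\ge-x/(1-x)$. Since
\begin{equation}
\frac1{2\log2}+\frac12+\frac2{15}<1.36<2\log2\ ,
\end{equation}
inequality \eqref{eq:cond} holds, and Theorem \ref{thm:sufficient} applies.
\end{proof}

\begin{remark}
Both $Q(\cE_f)$ and $S(f)$ are invariant under symplectic transformations, so the diameter may be measured in any symplectic basis. For one mode, the theorem covers every density supported in an ellipse of area $\pi/8$. For example, uniform noise on a disc of radius $r\le1/\sqrt8$ has capacity $\log(2/r^2)$, which is four qubits at the largest radius. Since the overlap condition is preserved by products, the capacity is additive on the channels of Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
If $f$ is bounded away from zero on some ball, then $\cE_f$ is not degradable. Indeed, the output for the vacuum is then faithful. A degrading channel would force the support of every environment state to lie in the support of the environment state for the vacuum. By \eqref{eq:dilation}, on the ball the functions in the latter support are $\sqrt f\,e^{-|\xi|^2/4}$ times a holomorphic function of the variables $\xi_{2j-1}+i\xi_{2j}$. An input with one photon in the first mode produces $\sqrt f\,e^{-|\xi|^2/4}(\xi_1-i\xi_2)$, which is not of this form.
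\end{remark}

\section{Optimality of the overlap condition}\label{sec:optimality}

We now show that \eqref{eq:cond} without the factor $|\hat g\chi_\tau|^2$ is necessary.

\begin{theorem}[Necessary condition]\label{thm:necessary}
Let $f$ have finite energy and finite entropy. If $B_f(k)>|\hat f(k)|^2$ for some $k\in\R^{2n}$, then $Q(\cE_f)>-S(f)$.
\end{theorem}

\begin{proof}
Note that $k\ne0$. We use $2m$ copies of the channel, with $m$ to be chosen later. Let $F=f^{\otimes2m}$ and $\kappa=(k,-k,\dots,k,-k)$, so that
\begin{equation}
B_F(\kappa)=B_f(k)^{2m}\ ,\qquad b:=\hat F(\pm\kappa)=|\hat f(k)|^{2m}\ .
\end{equation}
Let $\omega=\omega_N$ be the thermal state of all $2mn$ modes, and define
\begin{equation}
Y=\frac{D(\kappa)-D(-\kappa)}{2i}\ ,\qquad\rho_\pm=\omega\pm\sqrt\omega\,Y\sqrt\omega\ .
\end{equation}
Since $-1\le Y\le1$ and $\tr[\omega Y]=0$, the operators $\rho_\pm$ are states with finite energy. If a uniform random sign $U$ selects the input, then
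\begin{equation}\label{eq:split}
\frac{I_c(\rho_+,F)+I_c(\rho_-,F)}2=I_c(\omega,F)+I(U:E)-I(U:C)\ .
\end{equation}
We estimate the two mutual informations for fixed $m$ and $N\to\infty$. From \eqref{eq:thermal} and $Y^2=\frac14(2-D(2\kappa)-D(-2\kappa))$ we get
\begin{equation}\label{eq:half}
\tr\big[\sqrt\omega\,Y\sqrt\omega\,Y\big]\longrightarrow\frac12\ .
\end{equation}

\textbf{The receiver.} By \eqref{eq:thermal}, each displacement asymptotically commutes with $\sqrt\omega$ in Hilbert--Schmidt norm. By \eqref{eq:weyl}, the average of $D(\xi)YD(\xi)^\dagger$ under $F$ is $bY$. Dominated convergence gives
\begin{equation}
\|F\star\rho_\pm-\sigma_\pm\|_1\to0\ ,\qquad\text{where}\quad\sigma_\pm=\omega\pm b\sqrt\omega\,Y\sqrt\omega\ .
\end{equation}
The relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{Renyi}, so
\begin{equation}
D(\sigma_\pm\|\omega)\le\log\Big(1+b^2\tr\big[\sqrt\omega\,Y\sqrt\omega\,Y\big]\Big)\le b^2\ .
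\end{equation}
The mutual information with a single bit is uniformly continuous. Hence
\begin{equation}\label{eq:receiver}
\limsup_{N\to\infty}I(U:C)\le b^2=|\hat f(k)|^{4m}\ .
\end{equation}

\textbf{The environment.} Under the density $\sqrt{f(\xi)f(\xi+k)}/B_f(k)$, the variable $L_1=\log\frac{f(\xi+k)}{f(\xi)}$ satisfies $\E\,e^{\pm L_1/2}\le1/B_f(k)$. It thus has a finite standard deviation $s$. Replacing $k$ by $-k$ turns its law into that of $-L_1$. Consequently, under the density $\sqrt{F(\xi)F(\xi+\kappa)}/B_F(\kappa)$, the variable $L=\log\frac{F(\xi+\kappa)}{F(\xi)}$ has mean zero and variance $2ms^2$.

By Chebyshev's inequality, the set $\{|L|\le2s\sqrt m\}$ has probability at least $1/2$. We split it according to the parity of $\lfloor\xi\cdot\kappa/|\kappa|^2\rfloor$ and call the more probable part $G$. Then $G$ and $G+\kappa$ are disjoint, and
\begin{align}
a&:=\int_G\sqrt{F(\xi)F(\xi+\kappa)}\dm(\xi)\ge\frac14B_f(k)^{2m}\ ,\\
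p&:=\int_G\big(F(\xi)+F(\xi+\kappa)\big)\dm(\xi)\le2e^{s\sqrt m}\,a\ .
\end{align}
Define the phase $\phi$ by $e^{i\phi(\xi)}D(\xi)^\dagger D(\xi+\kappa)=D(\kappa)$, and consider the operators on the environment
\begin{equation}
(Tu)(\xi)=1_G(\xi)\,e^{i\phi(\xi)}\,u(\xi+\kappa)\ ,\qquad O=\frac{T-T^\dagger}i\ .
\end{equation}
Since $T^2=0$, the operator $O^2$ is the projector onto the functions supported in $G\cup(G+\kappa)$. So $O$ has outcomes in $\{0,1,-1\}$. For the dilation \eqref{eq:dilation} of $\cE_F$ we find
\begin{equation}
V^\dagger O^2V=p\ ,\qquad V^\dagger OV=2aY\ .
\end{equation}
For both inputs $\rho_\pm$, the outcome of $O$ is thus nonzero with probability $p$. By \eqref{eq:half}, its mean conditioned on this event tends to $\pm a/p$. Data processing and Pinsker's inequality give
\begin{equation}\label{eq:environment}
\liminf_{N\to\infty}I(U:E)\ge\frac p2\left(\frac ap\right)^2\ge\frac1{16}\,e^{-s\sqrt m}\,B_f(k)^{2m}\ .
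\end{equation}

Since $B_f(k)>|\hat f(k)|^2$, the bound \eqref{eq:environment} is strictly larger than \eqref{eq:receiver} for large $m$. Fix such an $m$. By \eqref{eq:split} and Lemma \ref{lem:hashing}, for large $N$ one of the states $\rho_\pm$ has coherent information strictly larger than $-S(F)=-2mS(f)$. The claim follows from \eqref{eq:lsd}.
\end{proof}

\begin{corollary}
Theorem \ref{thm:main} is false with $1.56$ in place of $1/\sqrt2$, already for one mode.
\end{corollary}

\begin{proof}
Let $f$ be uniform on three discs of radius $0.001$ centered at the vertices of an equilateral triangle with side $l=1.558$. If $k$ is a side of the triangle, then $B_f(k)\ge1/3$. The function $k\cdot\Delta^{-1}\xi$ takes the same value at two vertices, and its value at the third differs by $\vartheta=\sqrt3\,l^2/2\in(2\pi/3,\pi)$. Hence $|\hat f(k)|^2\le(5+4\cos\vartheta)/9<1/3$.
\end{proof}

\begin{remark}
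For Gaussian noise, $B_{\gamma_t}(k)=e^{-|k|^2/(8t)}$ and $|\hat\gamma_t(k)|^2=e^{-t|k|^2}$. Theorem \ref{thm:necessary} shows that the Holevo--Werner rate $-n\log(et)$ is not the capacity for any $t>1/\sqrt8\approx0.354$. This rate is positive up to $t=1/e\approx0.368$.
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Log-concave noise}

For a density $f$ and $\sigma>0$, let $f_\sigma(\xi)=\sigma^{-2n}f(\xi/\sigma)$. Then
\begin{equation}\label{eq:scaling}
B_{f_\sigma}(\sigma x)=B_f(x)\ ,\qquad\hat f_\sigma(\sigma x)=\hat f(\sigma^2x)\ .
\end{equation}
We write $\zeta(u)=\min(u^2,u)$, so that $\zeta(\sigma u)\le\sigma\zeta(u)$ for $\sigma\le1$. Noise with exponential tails requires a state $\tau$ whose characteristic function decays more slowly than that of the vacuum.

\begin{lemma}\label{lem:seed}
There are an $n$-mode state $\tau$ and a constant $C$ such that $\chi_\tau(k)\ge e^{-C\zeta(|k|)}$ for all $k$.
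\end{lemma}

\begin{proof}
By taking tensor powers, it suffices to treat one mode. Let $\tau$ be the mixture of squeezed vacua with principal variances $s/2$ and $1/(2s)$, where $s$ has density $2s$ on $(0,1]$ and the orientation $\vartheta$ is uniform. Then
\begin{equation}
\chi_\tau(k)=\E\exp\left[-\frac{|k|^2}4\left(s\cos^2\vartheta+\frac{\sin^2\vartheta}s\right)\right].
\end{equation}
Jensen's inequality gives $\chi_\tau(k)\ge e^{-|k|^2/3}$. For $|k|\ge1$, consider the event that $\frac12\le s|k|^2\le1$ and $|\sin\vartheta|\le|k|^{-2}$. Its probability is at least a constant times $|k|^{-6}$, and on it the integrand is at least $e^{-3/4}$. The two estimates imply the claim.
\end{proof}

\begin{lemma}\label{lem:chernoff}
If $f$ is log-concave, there is $c_0>0$ such that $B_f(x)\le e^{-c_0\zeta(|x|)}$ for all $x$.
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent with density $f$. A log-concave density has a finite exponential moment, so $\E\,e^{\lambda\cdot(\xi-\xi')}\le e^{C|\lambda|^2}$ for some $C$ and all small $\lambda$. We write the integrand of $B_f(x)$ as
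\begin{equation}
e^{-\lambda\cdot x/2}\sqrt{f(\xi)e^{-\lambda\cdot\xi}}\,\sqrt{f(\xi+x)e^{\lambda\cdot(\xi+x)}}\ .
\end{equation}
The Cauchy--Schwarz inequality gives $B_f(x)^2\le e^{C|\lambda|^2-\lambda\cdot x}$. Now choose $\lambda=\epsilon x/\max(1,|x|)$ with a small fixed $\epsilon>0$.
\end{proof}

\begin{theorem}[Dichotomy for log-concave noise]\label{thm:logconcave}
Let $f$ be a log-concave probability density on $\R^{2n}$.
\begin{enumerate}
\item[(i)] If there is $s>0$ such that $B_f(x)\le|\hat f(sx)|^2$ for all $x$, then $Q(\cE_{f_\sigma})=-S(f_\sigma)$ for all sufficiently small $\sigma>0$.
\item[(ii)] If there is no such $s$, then $Q(\cE_{f_\sigma})>-S(f_\sigma)$ for every $\sigma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A log-concave density has finite energy and finite entropy. Claim (ii) therefore follows from Theorem \ref{thm:necessary} and \eqref{eq:scaling}.

For (i), let $g(z)\propto e^{-\|z\|_1/L}$. The function $c$ of Lemma \ref{lem:adm} satisfies $c(x)\le e^{\|x\|_1/L}-1$. Since $f$ has an exponential moment, condition (ii) of that lemma holds for large $L$ by dominated convergence. Fix such an $L$. By scaling, $g_\sigma$ is admissible for $f_\sigma$ for every $\sigma$.

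We have $\hat g(k)=\prod_j(1+L^2k_j^2)^{-1}$ and $\log(1+u^2)\le\zeta(u)$. With $\tau$ from Lemma \ref{lem:seed}, there is thus a constant $C'$ such that for all small $\sigma$ and all $x$,
\begin{equation}\label{eq:lc1}
|\hat g_\sigma(\sigma x)|^2\,|\chi_\tau(\sigma x)|^2\ge e^{-C'\sigma\zeta(|x|)}\ge\sqrt{B_f(x)}\ .
\end{equation}
The last step uses Lemma \ref{lem:chernoff}.

By Pr\'ekopa's theorem \cite{Prekopa}, $B_f$ is log-concave. Since $B_f\le B_f(0)=1$, we have $B_f(\lambda x)\ge B_f(x)^\lambda\ge\sqrt{B_f(x)}$ for $0<\lambda\le1/2$. Taking $\lambda=\sigma^2/s$ gives, for small $\sigma$,
\begin{equation}\label{eq:lc2}
|\hat f(\sigma^2x)|^2\ge B_f(\lambda x)\ge\sqrt{B_f(x)}\ .
\end{equation}
By \eqref{eq:scaling}, the product of \eqref{eq:lc1} and \eqref{eq:lc2} is the overlap condition for $f_\sigma$. Theorem \ref{thm:sufficient} completes the proof.
\end{proof}

\begin{corollary}
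Let $f(\xi)\propto\exp(-\sum_j|\xi_j|^p)$. If $1\le p\le2$, then $Q(\cE_{f_\sigma})=-S(f_\sigma)$ for all sufficiently small $\sigma$. If $2<p<\infty$, then $Q(\cE_{f_\sigma})>-S(f_\sigma)$ for every $\sigma>0$.
\end{corollary}

\begin{proof}
For $p=2$ both $B_f$ and $\hat f$ are Gaussian, and case (i) of Theorem \ref{thm:logconcave} applies. For $1\le p<2$, the Fourier transform of $e^{-|u|^p}$ is proportional to the symmetric $p$-stable density. That density is smooth, even and strictly positive, and it decays like $|k|^{-1-p}$. Hence $|\hat f(x)|\ge e^{-C\zeta(|x|)}$ for some $C$, and case (i) applies by Lemma \ref{lem:chernoff}.

For $p>2$, the nonconstant function $e^{-|u|^p}=1-o(u^2)$ is not a characteristic function. Its Fourier transform therefore changes sign, and $\hat f$ has a zero. Since $B_f>0$ everywhere, case (ii) applies.
\end{proof}

In the limit $p=\infty$ the noise is uniform on a cube, and by Theorem \ref{thm:main} the hashing bound is again the capacity for small $\sigma$.

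\subsection{Pauli channels with small shifts}

Let $X$ and $Z$ be the shift and clock operators on $\mathbb C^d$.

\begin{corollary}\label{cor:pauli}
Let $r\ge1$ be an integer, let $d\ge8\pi r^2$, and let $p$ be any probability distribution on $\{0,\dots,r-1\}^2$, with Shannon entropy $H(p)$. The channel that applies $X^aZ^b$ with probability $p(a,b)$ has quantum capacity $\log d-H(p)$.
\end{corollary}

\begin{proof}
The rate $\log d-H(p)$ is the coherent information of the maximally mixed input, so it is achievable.

For the converse, let $\lambda=\sqrt{2\pi/d}$ and $\Pi=[-\lambda/2,\lambda/2)^2$. The Gottesman--Kitaev--Preskill construction \cite{GKP} identifies the Hilbert space of one mode with $\mathbb C^d\otimes L^2(\Pi)$, where $|j\rangle\otimes|u\rangle$ is the $j$-th ideal codeword displaced by $u$. If $u$ and $u+v$ lie in $\Pi$, then $D(\lambda(a,b)+v)$ maps $|j\rangle\otimes|u\rangle$ to $X^aZ^b|j\rangle\otimes|u+v\rangle$, up to a phase that does not depend on $j$.

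Let $f$ be the density of $\lambda(a,b)+v$, where $(a,b)\sim p$ and $v$ is independent and uniform on $(1-\epsilon)\Pi$. Prepare the second factor in a normalized state supported in $\epsilon\Pi$, apply $\cE_f$, and discard the second factor. This implements the Pauli channel exactly, so the capacity of the latter is at most $Q(\cE_f)$. The support of $f$ has diameter at most $\sqrt2\,r\lambda\le1/\sqrt2$. By Theorem \ref{thm:main},
\begin{equation}
Q(\cE_f)=-S(f)=\log d-H(p)-2\log(1-\epsilon)\ ,
\end{equation}
and we let $\epsilon\to0$.
\end{proof}

For example, every mixture of the errors $1$, $X$, $Z$ and $XZ$ is covered when $d\ge101$. Such a channel need not be close to a unitary one.

\section{Conclusion}

The conditional entropy power inequality bounds $S(C|M)$ from below by the entropy of the noise for every additive noise channel. We have shown that $S(M|C)$ obeys the same bound, for any number of channel uses, when the noise density has support of diameter at most $1/\sqrt2$. This determines the unconstrained quantum capacity of all these channels. For unbounded noise the answer depends on the shape of the density even in the limit of weak noise, and for log-concave densities we have characterized the shapes for which the hashing bound is optimal in that limit.

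The largest diameter allowed in Theorem \ref{thm:main} lies between $1/\sqrt2$ and $1.56$, and we do not know its value. We also do not know whether the necessary condition $B_f\le|\hat f|^2$ is sufficient on its own. The capacity of the channels that violate it, and the capacity for non-Gaussian noise under an energy constraint, are not determined by our results.

\end{document}
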